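# Completing a Gaussian Matrix of Rank Two Is as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank one, every entry determined by a mask can be estimated in polynomial time, with an error that matches an a priori bound. We show that this fails in every rank $r\ge2$, even for random matrices, under the standard Learning with Errors assumption. We construct masks on which a matrix with independent Gaussian factors is uniquely determined and, with high probability, noise is amplified by at most a polynomial factor in every entry. Nevertheless, at every inverse-polynomial noise level, every polynomial-time estimator of a specified entry has mean squared error bounded away from zero. For a second family of masks, it is hard to find any real completion of rank $r$ from noiseless observations.

## 1. Introduction

Matrix completion asks for the missing entries of a partially observed low-rank matrix. Efficient methods exist when the observed positions are random or form an expander (Candès and Recht, 2009; Keshavan et al., 2010; Bhojanapalli and Jain, 2014). For an arbitrary mask, algebraic and combinatorial methods give criteria for the entries of a generic matrix to be determined (Singer and Cucuringu, 2010; Király et al., 2015; Garamvölgyi et al., 2025).

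Király and Theran (2013) made this theory quantitative in rank one. They gave an a priori error bound for each entry and a fast estimator attaining it on every mask. They proposed that the scheme extends to higher rank at a similar cost. Blythe et al. (2014) pursued this using minors. Chen et al. (2024) ask for entry-wise optimal estimation on arbitrary masks, and treat additive and rank-one matrices.

The known hardness results (Peeters, 1996; E.-Nagy et al., 2013; Hardt et al., 2014; Shitov, 2016; Chawin and Haviv, 2025) do not decide whether this programme can succeed. Their reductions choose the observed *values*, whereas the algebraic theory concerns matrices drawn from a density. They leave open that a random matrix can be completed efficiently whenever the mask determines it stably.

In this paper we rule that out, assuming the hardness of Learning with Errors (LWE). For every $r\ge2$ and $A=UV^\top$ with standard Gaussian factors, we obtain (Theorem 3.3 and Corollary 3.4):

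- explicit masks that determine $A$ uniquely, with a polynomial error bound for every entry;
- a constant lower bound on the error of every efficient estimator on these masks, at every inverse-polynomial noise level;
- explicit masks on which no efficient algorithm finds a real completion from exact data.

To our knowledge, these are the first hardness results for completing a Gaussian low-rank matrix.

The difficulty is that the reduction cannot choose the values. We make the mask create $N$ hidden bits, and a family of linear equations that identifies them. Each use of a bit would normally leak statistical information about it. We prevent this with a gadget that shrinks the effect of a bit by a polynomial factor, while leaking only a bounded amount. An LWE instance is then placed in the low-order digits of the equations.

The last step uses the lossiness argument of Goldwasser et al. (2010) and Micciancio and Peikert (2013). Lattice problems have been embedded in Gaussian data for other tasks by Bruna et al. (2021) and Vafa and Vaikuntanathan (2025).

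Our masks are designed and contain vertices of small degree. The results do not concern random masks or expanders.

## 2. The Algebraic Combinatorics of Coupled Rank-One Pieces

### 2.1. Background

We identify a *mask* with the edge set of a bipartite graph on the rows and columns. A *completion* of $A$ is a matrix of rank at most $r$ that agrees with $A$ on the mask.

We use two known facts. The first is the basis of rank-one completion: if $p_i'q_j'=p_iq_j\ne0$ on the edges of a connected graph, then $p'=tp$ and $q'=q/t$ for one scalar $t\neq0$.

The second is the inequality of Carbery and Wright (2001). For a fixed non-zero polynomial $F$ of a non-degenerate Gaussian vector,
$$\Pr(|F|\le\varepsilon)=O(\varepsilon^{1/\deg F}).$$
Hence a fixed non-zero rational function $F$ has $\mathbb E|F|^{\pm\kappa}<\infty$ for all $\kappa>0$ below a threshold depending only on its degrees.

### 2.2. Registers and gates

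All our masks have $r-1$ *anchor* rows and $r-1$ anchor columns, and all entries between them are observed. Every other vertex is joined to the first $r-2$ anchors on the opposite side. A vertex is *anchored* if it is also joined to the last anchor, which we index by $0$.

Let $\hat A$ be the Schur complement obtained by eliminating the first $r-2$ anchor pairs, so that $\hat A=A$ when $r=2$. One more elimination step gives
$$\hat A_{ij}=\alpha_i\beta_j+p_iq_j,\qquad \alpha_i=\hat A_{i0},\quad\beta_j=\hat A_{0j}/\hat A_{00}.\tag{1}$$
The *coordinates* of row $i$ are its entries in the first $r-2$ anchor columns, together with $\alpha_i$ and $p_i$. Columns are treated likewise.

Every matrix of rank at most $r$ with non-zero anchor pivots has such coordinates, and every choice of coordinates gives such a matrix. The observations reveal $\hat A$ on the edges and $\alpha,\beta$ on anchored vertices. They therefore reveal $p_iq_j$ on edges between anchored vertices.

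**Definition 2.1.** A *register* $R$ consists of an anchored row and an anchored column joined by an edge. These are its *hubs*, and their last coordinates are $p_R,q_R$. A *port* of $R$ is a further anchored vertex joined to the hub on the opposite side. One register $O$ is called the *ground*.

An *arithmetic gate* on registers $R_1,R_2,R_3$ consists of a new port row for each register and a new unanchored column joined to these three ports. Writing $y_k=\alpha_k/p_k$ for the ports, its *weight* is
$$\lambda=\frac{y_3-y_2}{y_1-y_2}.$$
A *harmonic gate* is the transposed construction, with $y_k=\beta_k/q_k$.

To *rescale* vertices by $t$ means to replace $p$ by $tp$ and $q$ by $q/t$ on them.

**Lemma 2.2.** *Let the mask consist of anchors, registers and gates, and let $A$ be generic. Over $\mathbb R$ or $\mathbb C$, the completions correspond bijectively to the vectors of non-zero scales $(t_R)$ with $t_O=1$ such that*
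$$t_3=\lambda t_1+(1-\lambda)t_2,\qquad t_1y_2\ne t_2y_1\tag{2}$$
*at every arithmetic gate, and the same holds for the reciprocal scales at every harmonic gate.*

*Proof:* The hubs and ports of a register form a tree, so a completion rescales them by a common $t_R$. The global rescaling ambiguity in (1) lets us take $t_O=1$.

At an arithmetic gate, the new coordinates $\beta',q'$ of the gate column must satisfy
$$t_kq'=q-y_k(\beta'-\beta),\qquad k=1,2,3.$$
The $y_k$ are distinct and $q\neq0$, so $q'\ne0$. A solution therefore exists exactly when the points $(y_k,t_k)$ lie on a line with non-zero intercept, and it is then unique. This is (2). Harmonic gates follow by transposition. □

We call $s_R=t_R-1$ the *signal* of $R$. An arithmetic gate imposes $s_3=\lambda s_1+(1-\lambda)s_2$. If $R_2=O$, this is $s_3=\lambda s_1$.

Let $x(R)$ be the position in the hub row of $R$ and the hub column of $O$. At $x(R)$, a completion differs from $A$ by $s_Rp_Rq_O$.

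### 2.3. Three gadgets

A *switch* has two new registers $S,S'$ and two gates, imposing
$$t_{S'}=\lambda t_S+1-\lambda,\qquad 1/t_{S'}=\mu/t_S+1-\mu .$$
Eliminating $t_{S'}$ gives
$$(\lambda t_S+1-\lambda)\bigl(\mu+(1-\mu)t_S\bigr)=t_S.\tag{3}$$
The two solutions have signals $s_S=0$ and $s_S=s^*$, where
$$s^*=\frac{\mu-\lambda}{\lambda(1-\mu)}.$$

A *stage* has two arithmetic gates, imposing $s_{R'}=\lambda's_R$ and $s_{R''}=\lambda s_R+(1-\lambda)s_{R'}$. Thus
$$s_{R''}=g\,s_R,\qquad g=\lambda+(1-\lambda)\lambda'.$$
The stage is *amplifying* if $R$ is an existing register and $R''$ is the output. It is *attenuating* if $R''$ is the existing register and $R$ is the output. In both cases the other two registers are new.

A *limiter* on an existing register $R$ has three new registers and three gates, imposing
$$1/t_{R'}=\nu/t_R+1-\nu,\qquad t_{S'}=\lambda t_S+(1-\lambda)t_{R'},\qquad 1/t_{S'}=\mu/t_S+1-\mu.$$
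Call it *active* if these equations have no real solution with $|t_R|\ge3$.

**Lemma 2.3.** *A limiter is active whenever $(\lambda,\mu,\nu)$ is sufficiently close to $(\frac12,\frac12,\frac12)$.*

*Proof:* At that point, $|t_R|\geq 3$ gives $t_{R'}\in[\frac32,3]$. The other two equations give $t_S^2+(t_{R'}-3)t_S+t_{R'}=0$. Its discriminant is $(t_{R'}-1)(t_{R'}-9)<0$. Since $1/t_R$ lies in a compact interval, the discriminant stays negative for nearby weights. □

### 2.4. The masks

Let $N$ be a power of two and $L=\lfloor\delta N/\log N\rfloor$. The constants $K_1,K_2$ and $\delta\in(0,1)$ are chosen in Section 3.

**Definition 2.4.** The *core* consists of the anchors, the ground and the following parts.

- For each $i\le N$ there is a *block*. It is a switch $(S_i,S_i')$ followed by a chain of $\lceil K_1\log N\rceil$ attenuating stages, from $S_i$ to an output register $Z_i$. We put $x_i=x(S_i)$.
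- The *mixer* consists of $L$ complete binary trees of registers, each with $N$ leaves. Leaf $i$ of tree $j$ is the third register of an arithmetic gate whose first two registers are $Z_i$ and $O$. Each inner node is the third register of an arithmetic gate on its two children. The root of tree $j$ is $Y_j$.

The mask $M_N$ is the core together with the positions $x(Y_1),\dots,x(Y_L)$.

The mask $M_N'$ is the core together with a *tail* at each $Y_j$. A tail is a chain of $\lceil K_2\log N\rceil$ amplifying stages followed by a limiter.

Both masks have $O(N^2)$ vertices and edges. The mixer imposes $s_{Y_j}=\sum_iw_{ji}s_{Z_i}$, where $w_{ji}$ is a product of $1+\log_2N$ factors of the form $\lambda$ or $1-\lambda$. Put
$$z_i=s_i^*\prod_{\text{stages of block }i}g^{-1},\qquad G_{ji}=w_{ji}z_i.$$

**Proposition 2.5.** *For generic $A$, the core has exactly $2^N$ completions, all real. They are indexed by $f\in\{0,1\}^N$, with $f=0$ giving $A$, and they satisfy $s_{Z_i}=f_iz_i$ and $s_{Y_j}=(Gf)_j$.*

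*Proof:* Each switch has two solutions, and these choices determine all other scales. For fixed $f$, the scales are rational functions of the coordinates. They all equal $1$ at a generic point of the locus where $\lambda=\mu$ in every switch. So none of the non-vanishing conditions in Lemma 2.2 fails identically. □

## 3. Entry-Wise Error Bounds and the Cost of Attaining Them

### 3.1. The model and the main result

**Assumption 3.1.** The rank $r\ge2$ is fixed, and $A=UV^\top$, where $U$ and $V$ have $r$ columns and independent standard Gaussian entries. An algorithm knows the mask and this distribution, and may read any polynomial number of digits of each observation. *Noise level $\sigma$* means that independent $\mathcal N(0,\sigma^2)$ errors are added to the observed entries.

**Assumption 3.2 (LWE).** For every integer constant $B\ge2$, the following holds. Let $Q$ be the least prime above $k^B$, and let $N$ be polynomial in $k$. Let $H\in\mathbb Z_Q^{k\times N}$ and $w\in\mathbb Z_Q^k$ be uniform, and let $e$ have independent rounded $\mathcal N(0,k)$ entries. Then no randomized polynomial-time algorithm distinguishes $(H,w^\top H+e^\top)$ from uniform with non-negligible advantage.

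By Regev (2009), such a distinguisher gives an efficient quantum algorithm that approximates the length of the shortest vector in every $k$-dimensional lattice within a polynomial factor.

**Theorem 3.3.** *For every $r\ge2$ and $\eta>0$, there are constants $K_1,K_2,\delta,c,C>0$ with the following properties.*

*(i) Almost surely, $A$ is the only completion on $M_N$. With probability $1-o(1)$, for all $\varepsilon\le N^{-C}$ and all real $A'$ of rank at most $r$,*
$$\max_{e\in M_N}|A'_e-A_e|\le\varepsilon\quad\Longrightarrow\quad\max_{i,j}|A'_{ij}-A_{ij}|\le N^C\varepsilon.$$

*(ii) With probability $1-o(1)$, every real completion on $M_N'$ agrees with $A$ at $x_1,\dots,x_N$.*

*(iii) Suppose that Assumption 3.2 holds, and let $D$ be any constant. Give a randomized polynomial-time algorithm either the entries on $M_N$ at noise level $N^{-D}$, or the exact entries on $M_N'$. With probability at least $1-\eta-o(1)$, at least $cN$ of its estimates of $A_{x_1},\dots,A_{x_N}$ are wrong by more than $c$.*

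**Corollary 3.4.** *Suppose that Assumption 3.2 holds, and let $\eta\le\frac14$ and $D>C$.*

*(a) Observe $M_N$ at noise level $N^{-D}$. Some estimator has error at most $2N^{C-D}\log N$ in every entry, with probability $1-o(1)$. For large $N$, every polynomial-time estimator of the single entry $A_{x_1}$ has mean squared error at least $c^3/2$.*

*(b) From the exact entries on $M_N'$, a polynomial-time algorithm finds a real completion, to entry-wise accuracy $c$, with probability at most $\eta+o(1)$.*

*Proof:* With probability $1-o(1)$, the matrix $A$ fits the noisy data within $N^{-D}\log N$. By (i), any matrix of rank at most $r$ that does so is an estimate as required.

Index the blocks by binary strings. Adding a fixed string modulo $2$ induces an automorphism of the mask. An estimator for $x_1$ therefore gives an estimator for each $x_i$ with the same error distribution. By (iii), its error exceeds $c$ with probability at least $c(1-\eta-o(1))\geq c/2$. This proves (a).

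Part (b) follows from (ii) and (iii). □

**Remark 3.5.** Linearizing (i) shows that, with probability $1-o(1)$, the Cramér–Rao bound of every entry is at most $N^{2C}\sigma^2$. This bound is the higher-rank counterpart of the variance bound of Király and Theran. Since $D$ is arbitrary, no efficient estimator attains it within any fixed polynomial factor at all noise levels.

### 3.2. Sizes of the signals

The *frame* consists of the factor vectors of the anchors and of the hubs of $O$. From now on we condition on the frame, and we fix the global scaling in (1) by a rational rule in the anchors.

On an open set of frames of full measure, $p_Oq_O\neq0$ and the coordinates of every other vertex are an invertible linear image of its factor vector. These coordinate vectors are then independent, centered, non-degenerate Gaussians.

Multiplicative constants below may depend on the frame, uniformly on compact subsets of this open set. Exponents do not depend on the frame. Conditional statements of probability $1-o(1)$ become unconditional by dominated convergence.

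**Lemma 3.6.** *The weights are independent and have a common, everywhere positive density that does not depend on the frame. Moreover, $\mathbb E\log|g|>0$.*

*Proof:* Different gates have different ports. The $y_k$ of a gate are images of independent standard Cauchy variables under one affine map, and $\lambda$ is invariant under that map. This gives the first claim, and lets us take the $y_k$ to be standard.

Given $\lambda'$, we have
$$g=\frac{\lambda'y_1-y_2+(1-\lambda')y_3}{y_1-y_2}.$$
The numerator is Cauchy of scale $|\lambda'|+1+|1-\lambda'|$, and the denominator is Cauchy of scale $2$. Therefore
$$\mathbb E\log|g|=\mathbb E\log\frac{1+|\lambda'|+|1-\lambda'|}{2}>0.\qquad\square$$

Fix $\kappa\in(0,1]$ so small that $\rho=\mathbb E|g|^{-\kappa}<1$ and that $\lambda,1-\lambda,g,s^*$ have finite moments of order $\pm\kappa$. We also take it small enough for Lemma 3.9 below.

Markov's inequality gives a bound that we use repeatedly:

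> **(T)** A fixed non-zero rational function of boundedly many coordinates has absolute value between $N^{-O(1)}$ and $N^{O(1)}$, with probability $1-O(N^{-10})$. So does a product of $O(\log N)$ independent factors of the form $\lambda$, $1-\lambda$ or $g^{\pm1}$.

Consider the gate at leaf $i$ of tree $j$. We call the coordinate $\alpha$ of its third port the *dial* $(j,i)$. The entry $G_{ji}$ is a non-constant affine function of this dial and depends on no other dial. Conditionally on all coordinates except the dials, the $G_{ji}$ are thus independent Gaussians. Let $v_{ji}$ be their standard deviations.

**Lemma 3.7.** *For every sufficiently large $a_0$, there are $K_1$ and $a_1$, independent of $\delta$, such that with probability $1-o(1)$, for all $i,j$,*
$$|z_i|\le N^{-a_0},\qquad |G_{ji}|\le\frac1{10N},\qquad v_{ji}\ge2N^{-a_1}.$$

*Proof:* We have $\Pr(|z_i|>N^{-a_0})\le N^{a_0\kappa}\rho^{K_1\log N}\,\mathbb E|s^*|^\kappa$, which is $O(N^{-2})$ for large $K_1$.

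By (T), $|w_{ji}|\le N^{O(1)}$ with an absolute exponent. This gives the second bound when $a_0$ is large.

Finally, $v_{ji}$ is a constant times the absolute value of the slope of $G_{ji}$ in its dial. That slope is a product of quantities covered by (T). □

**Lemma 3.8.** *For every $\theta>0$, there is $a_2$ with the following property. Let $J$ be a set of at least $\theta L$ trees, chosen independently of the core. With probability $1-o(1)$,*
$$\max_{j\in J}|(Gf)_j|\ge N^{-a_2}\quad\text{for all }f\in\{0,1\}^N\setminus\{0\}.$$

*Proof:* Condition on all coordinates except the dials, and assume the bound on the $v_{ji}$. For fixed $f\ne0$, the $(Gf)_j$ are independent Gaussians with standard deviations at least $N^{-a_1}$. The failure probability is thus at most $2^NN^{(a_1-a_2)\theta L}$. This tends to zero if $(a_2-a_1)\theta\delta>1$. □

### 3.3. The error bounds

*Proof of Theorem 3.3 (i):* Almost surely $Gf\neq0$ for every $f\ne0$. Uniqueness then follows from Proposition 2.5.

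For stability, assume the conclusion of Lemma 3.8 for the set of all trees. Assume also (T) for the $O(N^4)$ quantities used below. Write $X'\approx X$ for $|X'-X|\le N^{O(1)}\varepsilon|X|$. We take $C$ larger than all the exponents that occur.

Primes denote coordinates of $A'$. The observed entries give $\alpha'\approx\alpha$ and $\beta'\approx\beta$ on anchored vertices. They also give $p_i'q_j'\approx p_iq_j$ on edges between anchored vertices. Put $t_R=p_R'/p_R$, normalized so that $t_O=1$. Then every hub and port of $R$ satisfies $p'\approx t_Rp$ or $q'\approx q/t_R$, whatever the size of $t_R$.

At an arithmetic gate with column $j$, the $3\times3$ matrix with rows $(\alpha'_k,p'_k,\hat A'_{kj})$ is singular by (1). Expand its determinant along the middle column. The cofactors are $\approx$ their true values $\pm q_j(\alpha_kp_l-\alpha_lp_k)$. Hence $t$ satisfies the gate equation with $\lambda$ and $1-\lambda$ replaced by numbers $\approx\lambda$ and $\approx1-\lambda$. The same holds at harmonic gates.

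In particular, $t_{S_i}$ solves a quadratic whose coefficients are within $N^{O(1)}\varepsilon$ of those of (3). The leading coefficient $\lambda(1-\mu)$ and the root gap $s_i^*$ both obey (T). So $t_{S_i}$ is within $N^{O(1)}\varepsilon$ of $1+f_is_i^*$ for some $f_i\in\{0,1\}$.

An attenuating stage computes
$$t_R=g^{-1}t_{R''}-g^{-1}(1-\lambda)(1-\lambda')\,t_O.$$
For $A'$, the same formula holds with each coefficient replaced by a number $\approx$ it. Every remaining scale is therefore a sum over $O(N\log N)$ paths that start at $O$ or at some $S_i$. Each term is the starting scale times a product of $O(\log N)$ coefficients.

By (T), the unperturbed products are at most $N^{O(1)}$, and the perturbed products are $\approx$ the unperturbed ones. Thus all scales of $A'$ are within $N^{O(1)}\varepsilon$ of those of the completion indexed by $f$.

The observations at $x(Y_j)$ give $t_{Y_j}\approx1$, so $\|Gf\|_\infty\le N^{O(1)}\varepsilon$. For large $C$, Lemma 3.8 forces $f=0$. All anchored vertices now have coordinates accurate to $N^{O(1)}\varepsilon$. The two unknown coordinates of a gate vertex solve a $2\times2$ system whose determinant obeys (T), so they are accurate as well. The bound on all entries follows from (1) by undoing the elimination. □

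*Proof of Theorem 3.3 (ii):* By Lemmas 2.3 and 3.6, the limiters are independently active with a fixed positive probability. So there is $\theta>0$ such that at least $\theta L$ of them are active with probability $1-o(1)$. Apply Lemma 3.8 to the corresponding trees.

The product of the gains $g$ in a tail has absolute value below $4N^{a_2}$ with probability at most $(4N^{a_2})^\kappa\rho^{K_2\log N}$. Choose $K_2$ so that this is $O(N^{-2})$.

With probability $1-o(1)$, every $f\ne0$ then delivers a signal of absolute value at least $4$ to some active limiter. Such an $f$ does not extend to a real completion. □

### 3.4. What the observations hide

A *unit* is a stage, a limiter, or an arithmetic gate together with its new third register. Its *inputs* are the existing registers to which it is attached. Its vertices include the ports of its gates.

The next lemma says that a small rescaling of the inputs is statistically almost invisible. It is proved in Appendix A. Distances between laws are in total variation.

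**Lemma 3.9.** *Attach units one after another to some existing registers, with nothing attached to a limiter. Let $\omega$ be the coordinates of the units, with Gaussian law $\gamma$. Rescale the hubs of the existing registers other than $O$ by given factors. Let $s^{(k)}$ be the vector of input signals that the gate equations then produce at the $k$-th unit.*

*There is a partially defined map $\Phi$ with two properties.*

*(a) The units have the same observed entries with coordinates $\Phi\omega$ and the rescaled hubs as with coordinates $\omega$ and the original hubs.*

*(b) Counting "undefined" as an extra value, the law of $\Phi\omega$ is within $O\bigl(\sum_k\mathbb E\|s^{(k)}\|^\kappa\bigr)$ of $\gamma$.*

Fix a compact set $\mathcal F$ of frames of probability at least $1-\eta$, inside the open set of Section 3.2. Let $\mathcal D_i$ denote the exact observed entries added with block $i$.

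**Lemma 3.10.** *There is $c>0$, independent of $N$, $K_1$ and $\delta$, such that the following holds for every frame in $\mathcal F$. Any randomized estimator that sees only the frame and $\mathcal D_1,\dots,\mathcal D_N$ is wrong by more than $c$ on at least $cN$ of the entries $A_{x_i}$, except with probability $e^{-cN/4}$.*

*Proof:* First consider one block. Let $\xi$ be the coordinates of its switch and $\omega$ those of its stages. Let $\iota\xi$ be the other completion of the switch.

The switch has as many observed entries as coordinates, and generically two completions. Its observation map $\pi$ therefore has a generically invertible derivative. Since $\pi\circ\iota=\pi$, the rational map $\iota$ is a local diffeomorphism at generic points.

Apply Lemma 3.9 to the stages, with initial signal $s^*(\xi)$. The distance in (b) is
$$O\Bigl(|s^*|^\kappa\sum_{k\ge0}\rho^k\Bigr)=O(|s^*|^\kappa),$$
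independently of the length of the chain.

Choose a small closed ball $\mathcal B$ around a generic $\xi$ at which $\mu$ is close to $\lambda$. We can arrange that on $\mathcal B$ this distance is at most $\frac12$, that $\iota$ is a diffeomorphism, and that $s^*p_S\neq0$. For small $c$ we then have $|s^*p_Sq_O|>2c$ on $\mathcal B$, for all frames in $\mathcal F$.

Take any estimator based on this block. Let $e(\xi)$ be its probability, given $\xi$, of being wrong by more than $c$. For $\xi\in\mathcal B$, the configurations $(\xi,\omega)$ and $(\iota\xi,\Phi\omega)$ have the same data, and their target entries differ by more than $2c$. Hence
$$e(\xi)+e(\iota\xi)\ge\tfrac12.$$
The Gaussian density on $\mathcal B\cup\iota\mathcal B$ and the Jacobian of $\iota$ on $\mathcal B$ are bounded above and away from zero, uniformly on $\mathcal F$. Integrating over $\mathcal B$ and decreasing $c$ gives $\mathbb E\,e(\xi)\ge2c$.

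Now take all blocks. Given their data and the estimator's randomness, they are independent. The conditional error probability at $x_i$ is at least the optimal one given $\mathcal D_i$. These optimal probabilities are independent, with means at least $2c$. The number of errors thus stochastically dominates a $\mathrm{Binomial}(N,2c)$ variable, and Chernoff's bound finishes the proof. □

### 3.5. The reduction

We choose the constants in the following order.

1. Choose $a_0$ large, as required by Lemma 3.7 and Proposition 3.11. This fixes $K_1$ and $a_1$.
2. Take a rational $c$ from Lemma 3.10, and a rational $\delta\le c/(8(a_1+4))$.
3. Choose $K_2$ and $C$ as in Section 3.3.

We take $a_1,K_1,K_2$ to be integers. Put $h=N^{-a_1-3}$ and $k=\lceil\sqrt N\rceil$. The exponent $B$ of the modulus $Q$ is chosen last and may depend on $D$. The masks do not depend on $B$.

Let $\mathcal A$ be an algorithm as in Theorem 3.3 (iii). We say that it *succeeds* if fewer than $cN$ of its estimates are wrong by more than $c$.

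---

**Algorithm 1.** Turns $\mathcal A$ into a distinguisher.

*Input:* $X\in\{0,\dots,Q-1\}^{L\times N}$. *Output:* accept or reject.

1. Sample the frame, the blocks and the mixer from the Gaussian model.
2. Of the two completions of block $i$, call the one with the larger entry at $x_i$ the *reference*. Put $f_i=0$ if the sampled block is the reference, and $f_i=1$ otherwise. Let $z_i^\circ$ be the signal at $Z_i$ of the non-reference completion, relative to the reference. Put $G^\circ_{ji}=w_{ji}z_i^\circ$.
3. Sample independent $\Xi_{ji}$, uniform on $[0,1)$. Reset the dials so that $G^\circ_{ji}$ becomes
$$\tilde G_{ji}=h\left(\lfloor G^\circ_{ji}/h\rfloor+\frac{X_{ji}+\Xi_{ji}}Q\right).$$
4. Compute the observed entries of the core from the reference blocks and the mixer.
5. Rescale the hubs of each $Y_j$ by $1+(\tilde Gf)_j$. For $M_N$, compute the entries at $x(Y_j)$ from these hubs, and add noise to all observations. For $M_N'$, attach freshly sampled tails to these hubs and compute their observed entries.
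6. Run $\mathcal A$. Accept if it succeeds with respect to the blocks sampled in step 1.

---

Given the frame, the reference and $z_i^\circ$ are functions of $\mathcal D_i$. Also, $z_i^\circ$ equals $z_i$ or $-z_i/(1+z_i)$. So Lemma 3.7 holds for $z^\circ$ and $G^\circ$ up to a factor of $2$.

**Proposition 3.11.** *If $X$ is uniform, the acceptance probability is within $o(1)$ of the success probability of $\mathcal A$.*

*Proof:* Step 3 moves $G^\circ_{ji}$ to a uniform point of its grid interval of length $h$. For a Gaussian density $\varphi$ of standard deviation $v$, this changes the law by at most $h\int|\varphi'|\le h/v$. Conditioning on all coordinates except the dials, the total change is at most $LNhN^{a_1}+o(1)=o(1)$. We may therefore omit step 3 and take $\tilde G=G^\circ$.

Condition on the blocks, and let $\omega$ be the coordinates of the mixer. Apply Lemma 3.9 to the mixer, rescaling the reference hubs of $Z_i$ by $1+f_iz_i^\circ$. This turns them into the sampled hubs. The matrix made of the sampled blocks and the mixer $\Phi\omega$ has exactly the core entries of step 4 and the hubs of step 5.

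Every signal in the mixer is a sum of at most $N$ terms. Each term is some $f_iz_i^\circ$ times at most $1+\log_2N$ independent factors $\lambda$ or $1-\lambda$. Hence the law of $\Phi\omega$ is within $N^{O(1)}\max_i|z_i^\circ|^\kappa$ of the Gaussian law, where the exponent does not depend on $K_1$ or $\delta$. For large $a_0$, this is $o(1)$ with probability $1-o(1)$.

So the input of $\mathcal A$ and the target entries have, up to $o(1)$, the joint law of Assumption 3.1. □

**Proposition 3.12.** *Let $X=WH+E\bmod Q$, where $W\in\mathbb Z_Q^{L\times k}$ and $H\in\mathbb Z_Q^{k\times N}$ are uniform and $E$ has the error law of Assumption 3.2. If $B$ is large enough, the acceptance probability is at most $\eta+o(1)$.*

*Proof:* Fix a frame in $\mathcal F$. The entries computed in step 4 are functions of $\mathcal D_1,\dots,\mathcal D_N$ and of randomness independent of the blocks. Any further dependence on the blocks enters through $\tilde Gf$ in step 5. We show that this vector can be replaced by a short hint.

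With probability $1-o(1)$, all $|E_{ji}|\le k$ and $\|\tilde Gf\|_\infty\le\frac14$. By the definition of $\tilde G$, there are integers $n_j$ with
$$(\tilde Gf)_j=\hat s_j+\frac hQ\bigl((E+\Xi)f\bigr)_j,\qquad \hat s_j=h\left(n_j+\frac{(WHf)_j\bmod Q}{Q}\right).$$
Thus $|(\tilde Gf)_j-\hat s_j|\le N^2/Q$, and $|n_j|\le1/h$ for large $B$.

Replace $\tilde Gf$ by $\hat s$ in step 5.

- For $M_N$, this shifts $L$ noisy entries by at most $N^{O(1)}/Q$ each, with probability $1-o(1)$. Their conditional law changes by at most $N^{D+O(1)}/Q$.
- For $M'_N$, apply Lemma 3.9 to the tails. Their initial signals are $O(N^2/Q)$, and they have $O(\log N)$ stages. The conditional law of their exact entries changes by at most $N^{O(1)}Q^{-\kappa}$.

None of the implied exponents depends on $B$, so both changes are $o(1)$ for large $B$.

After the replacement, the input of $\mathcal A$ is a function of the block data, of independent randomness, and of the hint
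$$(Hf\bmod Q,\ n_1,\dots,n_L).$$
The number of possible hints is at most
$$Q^k(3/h)^L\le\exp\bigl(o(N)+\delta(a_1+4)N\bigr)\le e^{cN/8+o(N)}.$$
For each fixed value of the hint, $\mathcal A$ becomes an estimator to which Lemma 3.10 applies. By a union bound over the hints, it succeeds with probability at most $e^{-cN/8+o(N)}$. Frames outside $\mathcal F$ contribute at most $\eta$. □

*Proof of Theorem 3.3 (iii):* Algorithm 1 runs in polynomial time; finite precision is treated in Appendix B. Replacing the rows of $WH+E$ by uniform rows one at a time, Assumption 3.2 implies that the acceptance probabilities in Propositions 3.11 and 3.12 differ by $o(1)$. So $\mathcal A$ succeeds with probability at most $\eta+o(1)$. □

## 4. Conclusion

In rank one, the a priori error bound of an entry also describes what an efficient estimator achieves. Under LWE, the two separate in rank two. A Gaussian matrix can be determined uniquely and stably while a specified entry cannot be efficiently estimated to a small constant accuracy. No further understanding of the combinatorics of higher rank can therefore give efficient error-minimizing estimates on all masks.

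Efficient methods must use more about the mask than identifiability and polynomial conditioning. It remains open whether such a gap occurs at constant noise level, or on uniformly random masks near the identifiability threshold.

## A. Proof of Lemma 3.9

*One unit.* Let its inputs be rescaled by $t=1+s$. Given the frame and the original input hubs, the observed entries of the unit are equivalent to the following list $\pi_s(\omega)$:

- the first $r-2$ coordinates of each vertex, and $\alpha$ or $\beta$ for each anchored vertex;
- $p_iq_j$ on the edges within new registers, including the edges to their ports;
- $\alpha_i\beta_j+p_iq_j$ on the edges between gate vertices and ports;
- $p_i/t_R$ or $q_jt_R$ for each port of an input register $R$.

This list is polynomial in $\omega$, $t$ and $1/t$, and does not involve the frame.

A pair of hubs adds one more coordinate than observations. A gate with its ports adds one more observation than coordinates. A unit has equally many new registers and gates, so $\pi_s$ maps $\mathbb R^n$ to $\mathbb R^n$ for some bounded $n$. By Section 2.3, $\pi_0$ has generically finite fibres. Hence $J=\det D\pi_0$ is a non-zero polynomial.

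For $s=0$ use the identity map. Otherwise put $u=\|s\|$. We may assume that $u$ is small, since the bound in (b) is trivial for the remaining $u$. For a small constant $a>0$, let
$$\mathcal K=\{\omega:\|\omega\|<u^{-a},\ |J(\omega)|>u^a\}.$$
The Carbery–Wright inequality and the Gaussian tail bound give $\gamma(\mathcal K^c)=O(u^{\kappa})$ for all sufficiently small $\kappa$.

On $\mathcal K$ we have $\|D\pi_0^{-1}\|\le u^{-O(a)}$. Within distance $1$ of $\mathcal K$, the first and second derivatives of $\pi$ in $(s,\omega)$ obey the same bound. Take $a$ small. The quantitative inverse function theorem then gives two facts for each $\omega\in\mathcal K$:

- both $\pi_0$ and $\pi_s$ are injective on the ball of radius $u^{1/4}$ about $\omega$;
- that ball contains a point $\Psi_s\omega$ with $\pi_s(\Psi_s\omega)=\pi_0(\omega)$ and $\|\Psi_s\omega-\omega\|\le u^{1-O(a)}\le u^{1/2}$.

Differentiating this equation gives $\|D\Psi_s-I\|\le u^{1-O(a)}\le u^{1/2}$.

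The map $\Psi_s$ is injective on $\mathcal K$. Indeed, two points with the same image are within $2u^{1/2}$ of each other and have the same value of $\pi_0$.

The Gaussian densities at $\omega$ and $\Psi_s\omega$ have ratio $1+O(u^{1/2-a})$. By a change of variables, the image of $\gamma|_{\mathcal K}$ is at most $(1+O(u^{1/4}))\gamma$. Its mass is $1-O(u^\kappa)$. For $\kappa\le\frac14$, the law of $\Psi_s\omega$ is thus within $O(u^\kappa)$ of $\gamma$. There are finitely many types of unit, so one $\kappa$ serves for all of them.

*Several units.* Put
$$\Phi\omega=(\Psi_{s^{(1)}}\omega_1,\Psi_{s^{(2)}}\omega_2,\dots).$$
For every unit other than a limiter, the gate equations determine the output scale uniquely. So each map rescales its output hubs as the later maps require, and (a) holds.

For (b), compare the vector in which the first $k$ components are transformed with the vector in which only the first $k-1$ are. Condition on $\omega_1,\dots,\omega_{k-1}$. Then $s^{(k)}$ is fixed, and the later components are unchanged and independent of $\omega_k$. The two laws are therefore within $O(\mathbb E\|s^{(k)}\|^\kappa)$. Summing over $k$ proves (b). □

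## B. Finite Precision in Algorithm 1

Run the algorithm in interval arithmetic with polynomially many digits, sampling the digits of the random variables as needed. Reject if a comparison, an integer part, or a digit requested by $\mathcal A$ remains undecided. This can only lower the acceptance probability in Proposition 3.12.

The reference blocks need not be computed in full. Their observed entries are those of the sampled blocks, and their hubs at $Z_i$ are obtained from $z_i$. The algorithm thus evaluates polynomially many expressions of depth $O(\log N)$.

Suppose that $X$ is uniform. By (T) and Lemma 3.7, with probability $1-o(1)$ all intermediate values are at most $N^{O(1)}$ and all denominators are at least $N^{-O(1)}$ in absolute value. Polynomially many working digits therefore give any prescribed polynomial number of correct digits.

The comparison in step 2 has a margin that obeys (T). Every other quantity that is rounded or compared is, up to $o(1)$ in the joint law, conditionally Gaussian with standard deviation at least $N^{-O(1)}$. With polynomially many extra digits, the probability that any of them is too close to a rounding boundary is $o(1)$. So Proposition 3.11 is unaffected. □
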